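# Where Least Squares Fails in Adaptive Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are chosen adaptively, the studentized least squares error need not become Gaussian. The standard counterexamples, tied bandit arms and unit roots, occur at special parameter values. We determine, over all data collection policies, which non-Gaussian laws can persist and on how large a set of parameters.

Suppose one of $p$ coefficients is tested at prescribed levels of precision. A sufficiently smooth law can be the long-run law of the test statistic, on a set of nuisance values of positive $d$-dimensional Hausdorff measure, if and only if its Fisher divergence from $\mathsf N(0,1)$ is at most $4\rho(p-1-\eta d)$. Here $\rho\ge1$ measures the conditioning of the design and $\eta$ is the efficiency of least squares under the noise law. For Gaussian noise and $\rho=1$, a bias of $b$ standard errors can persist on a set of dimension $p-1-b^2/4$, and no larger. For every other smooth noise law, some policy defeats least squares at every nuisance value, and a one-pass score correction restores long-run normality almost everywhere. We also prove a bound for fixed sample sizes. No stability condition is assumed.

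## 1 Introduction

Suppose outcomes $y_i$ and covariates $\boldsymbol x_i\in\mathbb R^p$ arrive in sequence and obey

$$y_i=\langle \boldsymbol x_i,\beta\rangle+\varepsilon_i,$$

with each $\boldsymbol x_i$ chosen in light of the earlier data. Bandit algorithms, active learners and autoregressions all produce such samples. Lai and Wei (1982) proved that least squares is asymptotically normal when the Gram matrix is *stable*, that is, asymptotically equivalent to a deterministic sequence. Deshpande, Mackey, Syrgkanis and Taddy (2018) showed that common policies violate stability and distort the law of least squares. They introduced $\boldsymbol W$-decorrelation as a remedy.

Their leading examples are a bandit with identical arms and an autoregression with a unit root. Both lie on thin subsets of the parameter space, as do the failures later found for Thompson sampling and for minimax-optimal bandit algorithms. Studying algorithms one at a time cannot show whether this pattern is general. We therefore ask:

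> Which departures from normality can a policy sustain indefinitely, and at how many parameter values?

Our contributions are as follows.

- **A bound for all policies.** The long-run distance from normality is bounded in terms of the Hausdorff dimension of the set on which it occurs. The assumptions concern only the growth of the observed Gram matrix.
- **An exact converse.** An explicit policy attains the bound, including its constant, for every dimension and every smooth noise law.
- **The role of efficiency.** Among smooth noise laws, only the Gaussian makes least squares valid almost everywhere under all policies. A score-corrected estimator has this property for each of them.
- **Fixed sample sizes.** A companion bound holds at deterministic horizons. For Gaussian noise and asymptotically deterministic standard errors, it is sharp to within one dimension.

Section 2 states the results, Section 3 discusses earlier work, and Section 4 gives examples and limitations. Proofs are in Appendix A.

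## 2 Main results: the size of the failure set

The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite third moment. Each $\varepsilon_i$ is independent of $\boldsymbol x_i$ and the past. A *policy* is any sequence of measurable, possibly randomized rules that choose $\boldsymbol x_i$ from the earlier data. The same policy is run at every $\beta$, although it may be tuned to any set of parameters.

Write $\beta=(\theta,\gamma)$ and $\boldsymbol x_i=(u_i,\boldsymbol z_i)$, where $\theta$ is the target and $\gamma\in\mathbb R^q$, $q=p-1$, is the nuisance. Let $\widehat\beta_n=(\widehat\theta_n,\widehat\gamma_n)$ be the least squares estimate, and set

$$\boldsymbol S_n=\sum_{i\le n}\boldsymbol x_i\boldsymbol x_i^{\mathsf T},\qquad R_n=\frac1{(\boldsymbol S_n^{-1})_{11}},\qquad Z_n=\frac{\sqrt{R_n}\,(\widehat\theta_n-\theta)}{\sigma}.$$

We call $R_n$ the *precision*, and put $R_n=Z_n=0$ while $\boldsymbol S_n$ is singular.

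**Definition 1 (Regular design).** Let $L_n=\log\lambda_{\max}(\boldsymbol S_n)$ and $\ell_n=\boldsymbol x_n^{\mathsf T}\boldsymbol S_{n-1}^{-1}\boldsymbol x_n$. For $1\le\rho<\infty$, a realized design is *$\rho$-regular* if

$$R_n\to\infty,\qquad \ell_nL_n\to0,\qquad \limsup_n L_n/\log R_n\le\rho .$$

Bounded covariates with $\lambda_{\min}(\boldsymbol S_n)\gtrsim n^c$, $c>0$, give $\rho=1/c$. Thus $\varepsilon$-greedy sampling has $\rho=1$, and exploration at rate $\sqrt n$ has $\rho=2$. The normalized Gram matrix need not converge. On regular designs the usual estimate of $\sigma$ is consistent (by Lemma 7), so treating $\sigma$ as known costs nothing.

**Definition 2 (Efficiency).** The noise is *smooth* if it has a positive $C^3$ density $f$ whose score $\psi=-f'/f$ has bounded first and second derivatives. In that case let $J=\mathbb E\psi(\varepsilon_1)^2$ and $\eta=1/(\sigma^2J)$. For any other noise let $\eta=0$.

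By the Cramér–Rao inequality, $\eta\le1$, with equality exactly for Gaussian noise.

### 2.1 Which laws can persist

We first examine the statistic when it reaches a prescribed precision, as in fixed-width estimation. Let $T(s)=\min\{n:R_n\ge e^s\}$ and

$$\mu_U(A)=\frac1U\int_0^U\mathbb I\{Z_{T(s)}\in A\}\,ds .$$

A *long-run law* is a weak limit point of $\mu_U$ as $U\to\infty$. For example, $\mu_U([-1.96,1.96])$ is the fraction of precision levels at which the classical interval covers $\theta$.

We measure non-normality by the Fisher divergence from $\mathsf N(0,1)$:

$$\mathcal I(\mu)=4\sup_{g\in C_c^\infty}\int\big(zg(z)-g'(z)-g(z)^2\big)\,\mu(dz).\tag{1}$$

This equals $\int(\log(d\mu/d\mathsf N(0,1)))'^{\,2}\,d\mu$ for laws with a positive $C^1$ density. In particular $\mathcal I(\mathsf N(b,1))=b^2$. The inequalities of Gross (1975) and Talagrand (1996) give $W_2(\mu,\mathsf N(0,1))^2\le\mathcal I(\mu)$, where $W_2$ is the Wasserstein distance.

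Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure. On $\mathbb R^q$, "$\mathcal H^d$-almost every" means "every" when $d=0$ and "Lebesgue-almost every" when $d=q$.

**Theorem 1 (Upper bound).** Fix any policy, any $\theta$, and $d\in[0,q]$. For $\mathcal H^d$-almost every $\gamma$, the following holds almost surely on the event that the design is $\rho$-regular. The measures $\mu_U$ are tight as $U\to\infty$, and every long-run law satisfies

$$\boxed{\ \mathcal I(\mu)\le4\rho\,(q-\eta d).\ }\tag{2}$$

For these $\gamma$, if the design is almost surely $\rho$-regular and $Z_{T(s)}$ converges in distribution, its limit also satisfies (2).

Call $\mu$ *tame* if $\log(d\mu/d\mathsf N(0,1))$ has a bounded continuous derivative. Finite mixtures of the laws $\mathsf N(b,1)$ are examples.

**Theorem 2 (Converse).** Let the noise be smooth, and fix $\theta$ and $d\in[0,q]$. Let $\mu\ne\mathsf N(0,1)$ be tame and satisfy (2). There are a deterministic policy with bounded covariates and a set $\Gamma$ with $\mathcal H^d(\Gamma)>0$ such that, for every $\gamma\in\Gamma$, almost surely the design is $\rho$-regular and $\mu_U\Rightarrow\mu$. Moreover:

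1. If $d=q$, one can take $\Gamma=\mathbb R^q$.
2. If the noise is Gaussian and $\mu=\mathsf N(b,1)$, one can also arrange that $R_n/n^a\to1$ almost surely for some $a>0$, and that both $Z_{T(s)}$ and $Z_n$ converge in distribution to $\mu$.

Together the two theorems give an exact formula.

**Corollary 3.** Let the noise be smooth and let $\mu\neq\mathsf N(0,1)$ be tame. Consider the set of $\gamma$ at which, almost surely, the design is $\rho$-regular and $\mu_U\Rightarrow\mu$. If $\mathcal I(\mu)>4\rho q$, this set is empty for every policy. Otherwise its largest Hausdorff dimension over all policies is

$$\min\Big\{q,\ \frac1\eta\Big(q-\frac{\mathcal I(\mu)}{4\rho}\Big)\Big\}.$$

Three cases deserve mention.

- **Every parameter ($d=0$).** For any noise, a long-run law has mean at most $2\sqrt{\rho q}$ in absolute value and root mean square at most $1+2\sqrt{\rho q}$. The $\sqrt{\log n}$ inflation that is unavoidable at a single worst-case horizon cannot be sustained across precision levels on a regular design.
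- **Gaussian noise ($\eta=1$, $d=q$).** For every policy, every $\theta$ and almost every $\gamma$, classical intervals have exact long-run coverage at all levels on regular designs.
- **Other smooth noise ($\eta<1$, $d=q$).** One policy sustains a bias of $2\sqrt{\rho q(1-\eta)}$ standard errors at every $\gamma$.

### 2.2 Interpretation as forecasting

The following heuristic explains (2). In the clock $s=\log R_n$, the statistic behaves like a controlled Ornstein–Uhlenbeck process,

$$dZ=-\tfrac12Z\,ds+dB+c\,ds .$$

Holding it at the law $\mu$ requires an average of $c^2$ of at least $\mathcal I(\mu)/4$.

The drift $c$ comes from errors in the least squares forecast of $\langle\boldsymbol z_i,\gamma\rangle$. Their squares accumulate at rate $\rho q$ per unit of $s$, but a policy can exploit only the part it can predict. If $\gamma$ ranges over a set of dimension $d$, a part $\rho\eta d$ is unpredictable. The remainder is $\rho(q-\eta d)$.

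### 2.3 Fixed sample sizes

At a deterministic horizon a policy has a second tool: it can stop gathering information while $Z_n$ is extreme. This requires knowledge of $\theta$, so we now measure exceptional sets in $\mathbb R^p$. Let $\xi\sim\mathsf N(0,1)$.

**Theorem 4.** Fix any policy, $d\in[0,p]$, constants $a,c_0>0$ and $\kappa\ge1$, and a bounded 1-Lipschitz function $\varphi$. Let $B_n=\{c_0n^a\le R_n\le\kappa c_0n^a\}$. For $\mathcal H^d$-almost every $\beta$, almost surely on the event that the design is $\rho$-regular,

$$\limsup_{N\to\infty}\frac1{\log N}\Big|\sum_{n\le N}\frac{\mathbb I(B_n)}n\big(\varphi(Z_n)-\mathbb E\varphi(\xi)\big)\Big|\le\sqrt{(4+\log\kappa)\,\rho\,(p-\eta d)} .$$

For Gaussian noise and $\rho$-regular designs with $R_n/n^a\to1$, the limit $Z_n\Rightarrow\mathsf N(b,1)$ is therefore confined to a set of dimension at most $p-b^2/(4\rho)$. Theorem 2 attains $p-1-b^2/(4\rho)$ whenever this is nonnegative.

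**Corollary 5.** Let the noise be Gaussian, and fix any policy and $a>0$. For almost every $\beta$ at which the design is almost surely regular and $\log(R_n/n^a)$ is asymptotically tight,

$$\frac1{\log N}\sum_{n\le N}\frac1n\,\mathbb P(Z_n\le z)\to\Phi(z)\qquad\text{for all }z.$$

### 2.4 Restoring normality under non-Gaussian noise

Suppose the noise is smooth and its score is known. Replace each outcome by

$$y_i^*=\langle\boldsymbol x_i,\widehat\beta_{i-1}\rangle+J^{-1}\psi\big(y_i-\langle\boldsymbol x_i,\widehat\beta_{i-1}\rangle\big),\tag{3}$$

with $y_i^*=y_i$ while $\boldsymbol S_{i-1}$ is singular. Let $\widehat\theta_n^*$ be the least squares coefficient computed from $(\boldsymbol x_i,y_i^*)_{i\le n}$. This is a sequential form of the classical one-step estimator. It takes one pass over the data and uses no information about the policy.

**Theorem 6.** For smooth noise, Theorems 1 and 4 hold for $Z_n^*=\sqrt{JR_n}\,(\widehat\theta_n^*-\theta)$ with $\eta$ replaced by $1$. The conclusion of Corollary 5 also holds for $Z_n^*$.

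## 3 Related work

One line of work modifies least squares. It includes $\boldsymbol W$-decorrelation and its successors (Khamaru et al., 2021; Ying et al., 2023). Lattimore (2023) and Khamaru et al. (2021) show that the squared standardized error of any estimator can be of order $p\log n$ at a given horizon. Those bounds do not address how often, or at how many parameters, large errors occur.

A second line studies particular algorithms. UCB is stable (Khamaru and Zhang, 2024), and Wang et al. (2026) compute the leading bias of stable index rules. Instability at ties is established by Zhang et al. (2020), Praharaj and Khamaru (2025) and Han (2026). Shen et al. (2026) weaken stability to a directional condition. Our results assume no form of stability.

The closest precedents are older. For Gaussian noise, Woodroofe (1989) obtains normal approximations for adaptive designs after averaging over a smooth prior. Under local asymptotic conditions, limit experiments are mixed normal at almost every parameter (see Le Cam and Yang, 2000). Sternby (1977) proves consistency for almost every parameter, and Nassiri-Toussi and Ren (1994) show that the exceptional set can be nonempty. The case of Gaussian noise and Lebesgue measure in our theorems is a pathwise relative of these results. To our knowledge, the dimension bound, its converse and the dependence on efficiency are new.

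The proofs borrow several ideas:

- Sampling to a prescribed precision is used by Robbins and Siegmund (1974) and Lai and Siegmund (1983).
- Lemma 7 is essentially due to Lai and Wei (1982) and Wei (1987).
- Lemma 8 adapts the argument that superefficient prediction is rare (Dawid, 1984; Rissanen, 1986; Barron and Hengartner, 1998; Ploberger and Phillips, 2003).
- Formula (1) is, up to scale, the Donsker–Varadhan (1975) rate for the Ornstein–Uhlenbeck process.
- Logarithmic averages come from almost sure central limit theorems, which Bercu (2004) connects with cumulative prediction error.

## 4 Examples and limitations

**Two-armed bandits.** Let $\theta$ be the difference of the arm means, with Gaussian noise and a regular design. Suppose the policy is unaffected by adding a constant to all rewards. Then the law of $(Z_n,R_n)_n$ does not depend on $\gamma$, so Theorem 1 gives a Gaussian long-run law at every parameter, including ties. This agrees with Robbins and Siegmund (1974). Distortion at fixed horizons on the tie line is consistent with Theorem 4, since that line has codimension one.

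**Logistic noise.** Here $\eta=9/\pi^2$. With one nuisance parameter and $\rho=1$, a policy can sustain a bias of $0.59$ standard errors at every nuisance value. A one-sided 5% test then rejects a true null at about 15% of precision levels.

**Averaging cannot be dropped.** Take $p=1$, standard Gaussian noise and $m=4^k$, and suppose $S_m=m$. In rounds $m+1,\dots,2m$, play $x=0$ if $\cos(\sqrt m\,\widehat\beta_m)>0$ and $x=1$ otherwise. Then use bounded covariates to restore $S_{4m}=4m$. Each $Z_m$ is standard normal, and

$$\mathbb EZ_{2m}=(1-2^{-1/2})\,\mathbb E\big[\xi\,\mathbb I\{\cos(\xi+2^k\beta)>0\}\big].$$

This is a nonconstant continuous periodic function of $2^k\beta$, and $\mathbb EZ_{2m}^2\le2$. Hence, for almost every $\beta$, $Z_n$ has no limit in distribution.

**Limitations.** The results are pointwise and asymptotic. A thin set such as the tie line can be the hypothesis of interest, and it affects nearby parameters in finite samples, so methods such as $\boldsymbol W$-decorrelation remain useful there. Regularity excludes explosive autoregressions and targets whose precision grows only logarithmically in $\lambda_{\max}(\boldsymbol S_n)$. We have not closed the gap of one dimension for fixed sample sizes.

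## References

- Barron, A., Hengartner, N. (1998). Information theory and superefficiency. *Ann. Statist.* 26.
- Bercu, B. (2004). On the convergence of moments in the almost sure central limit theorem for martingales with statistical applications. *Stochastic Process. Appl.* 111.
- Brown, R., Durbin, J., Evans, J. (1975). Techniques for testing the constancy of regression relationships over time. *JRSS B* 37.
- Chow, Y. S. (1965). Local convergence of martingales and the law of large numbers. *Ann. Math. Statist.* 36.
- Dawid, A. P. (1984). Statistical theory: the prequential approach. *JRSS A* 147.
- Deshpande, Y., Mackey, L., Syrgkanis, V., Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Donsker, M., Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
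- Han, Q. (2026). Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Khamaru, K., Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. Preprint.
- Lai, T. L., Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* 11.
- Lai, T. L., Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Le Cam, L., Yang, G. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.
- Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge.
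- Nassiri-Toussi, K., Ren, W. (1994). On the convergence of least squares estimates in white noise. *IEEE Trans. Automat. Control* 39.
- Ploberger, W., Phillips, P. (2003). Empirical limits for time series econometric models. *Econometrica* 71.
- Praharaj, S., Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.
- Rissanen, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* 14.
- Robbins, H., Siegmund, D. (1974). Sequential tests involving two populations. *JASA* 69.
- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- Sternby, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control* 22.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
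- Wang, L., Chen, Y., Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
- Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Ann. Statist.* 15.
- Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.* 17.
- Ying, M., Khamaru, K., Zhang, C.-H. (2023). Adaptive linear estimating equations. arXiv:2307.07320.
- Zhang, K., Janson, L., Murphy, S. (2020). Inference for batched bandits. *NeurIPS*.

## A Proofs of main results

### A.1 Two forecasting lemmas

Rescale so that $\sigma=1$. A sequence is *predictable* if its $i$th term is determined by $\boldsymbol x_i$, the earlier data and the parameter. It is *observable* if it can be computed from $\boldsymbol x_i$ and the earlier data without the unknown parameter.

Let $E$ be the event that $\boldsymbol S_n$ is eventually invertible, $L_n\to\infty$ and $\ell_nL_n\to0$. It contains every regular design. All $o(\cdot)$ and $O(\cdot)$ statements hold almost surely on $E$. Sums run over $i\le n$, and we ignore the finitely many rounds in which $\boldsymbol S_{i-1}$ is singular.

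To cover Theorem 6, the least squares calculations will use only the following property of the errors.

> **(N)** $\varepsilon_i=\tilde\varepsilon_i+r_i$. The $\tilde\varepsilon_i$ are martingale differences with uniformly bounded conditional third absolute moments and conditional variances tending to $1$. The $r_i$ are predictable, with $r_i\to0$ and $\sum r_i^2=o(L_n)$.

We use the following consequence of Chow's (1965) theorem and Kronecker's lemma. If $\zeta_i$ are martingale differences with bounded conditional moments of order $\alpha\in(1,2]$, and $\omega_i$ are predictable, then $\sum\omega_i\zeta_i=O(1)+o(\sum|\omega_i|^\alpha)$.

Apply this to $\tilde\varepsilon_i$ and to the centered versions of $\tilde\varepsilon_i^2$ and $|\tilde\varepsilon_i|^{5/2}$, and use Cauchy–Schwarz for $r_i$. For predictable $g_i$ and bounded predictable $\omega_i$, we get

$$\begin{gathered}\sum g_i\varepsilon_i=o\Big(L_n+\sum g_i^2\Big),\qquad \sum\omega_i(\varepsilon_i^2-1)=o\Big(L_n+\sum|\omega_i|\Big),\\ \sum|\omega_i||\varepsilon_i|^{5/2}=O\Big(1+\sum|\omega_i|\Big).\end{gathered}\tag{4}$$

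We consider two regressions. The *full* regression has dimension $m=p$. The *nuisance* regression has dimension $m=q$ and treats $\theta$ as known; subtracting $\theta u_i$ from $y_i$, we take $\theta=0$ there. In this subsection, $\boldsymbol z_i$ and $\gamma$ denote the covariate and parameter of either regression. Let $\boldsymbol G_n$ be its Gram matrix and $\tilde\gamma_n$ its least squares estimate, and put

$$h_i=\boldsymbol z_i^{\mathsf T}\boldsymbol G_{i-1}^{-1}\boldsymbol z_i\le\ell_i,\qquad w_n=\log\lambda_{\max}(\boldsymbol G_n)\le L_n,$$

$$\delta_i=\langle\boldsymbol z_i,\gamma-\tilde\gamma_{i-1}\rangle,\qquad Q_n=\|\tilde\gamma_n-\gamma\|_{\boldsymbol G_n}^2 .$$

**Lemma 7.** We have $Q_n+\sum\delta_i^2=\log\det\boldsymbol G_n+o(L_n)$. Consequently $\delta_i\to0$ and $Z_n^2=O(L_n)$.

*Proof.* The rank-one update formulas give $\det\boldsymbol G_i=(1+h_i)\det\boldsymbol G_{i-1}$ and

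$$Q_i-Q_{i-1}=\frac{h_i\varepsilon_i^2-2\delta_i\varepsilon_i-\delta_i^2}{1+h_i}.\tag{5}$$

Sum (5), and apply (4) and $h_i\to0$. The consequences follow from $\delta_i^2\le h_iQ_{i-1}$ and, in the full regression, $Z_n^2\le Q_n$. ∎

**Lemma 8.** Let the noise be smooth and $d\in[0,m]$. Let $\nu$ be a finite Borel measure on $\mathbb R^m$ that gives mass at most $Cr^d$ to every ball of radius $r$. Let $\widehat y_i$ be observable, and put $\Delta_i=\langle\boldsymbol z_i,\gamma\rangle-\widehat y_i$. For $\nu$-almost every $\gamma$, almost surely on $E\cap\{\Delta_i\to0\}$,

$$J\sum\Delta_i^2\ge\log\det\boldsymbol G_n-(m-d)w_n-o(L_n).$$

*Proof.* Let $\mathbb Q$ be the law obtained by running the same policy with outcomes equal to $\widehat y_i$ plus fresh noise. It does not depend on $\gamma$. The likelihood ratio of $\mathbb P_\gamma$ to $\mathbb Q$ is $\Lambda_n=\prod f(\varepsilon_i)/f(\varepsilon_i+\Delta_i)$. Integration by parts gives $\mathbb E\psi=0$ and $\mathbb E\psi'=J$. By Taylor's theorem and Chow's theorem,

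$$2\log\Lambda_n=\sum\big(2\Delta_i\psi(\varepsilon_i)+\Delta_i^2\psi'(\varepsilon_i)+O(|\Delta_i|^3)\big)=(J+o(1))\sum\Delta_i^2+O(1).\tag{6}$$

Let $n_k$ be the first time that $\det\boldsymbol S_n\ge e^k$. On $E$ it is finite and $L_{n_k}\asymp k$. By Lemma 7, for large $k$ the ellipsoid

$$D_k=\{\gamma':\|\gamma'-\tilde\gamma_{n_k}\|_{\boldsymbol G_{n_k}}\le k\}$$

contains $\gamma$. Covering $D_k$ by cubes of side $e^{-w_{n_k}/2}$ aligned with its axes gives

$$\nu(D_k)\le M_k:=C'k^m e^{(m-d)w_{n_k}/2}(\det\boldsymbol G_{n_k})^{-1/2}.$$

A change of measure and Fubini's theorem yield

$$\int\mathbb P_\gamma\big(n_k<\infty,\ \gamma\in D_k,\ \Lambda_{n_k}M_k\le k^{-2}\big)\,\nu(d\gamma)\le\mathbb E_{\mathbb Q}\Big[\frac{\nu(D_k)}{k^2M_k};\,n_k<\infty\Big]\le k^{-2}.$$

By Borel–Cantelli, for $\nu$-almost every $\gamma$ we eventually have $\Lambda_{n_k}>1/(k^2M_k)$. Together with (6), this proves the claim at the times $n_k$.

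For $n_k\le n<n_{k+1}$, the quantity $\log\det\boldsymbol G_n$ increases by less than $1$, while $\sum\Delta_i^2$ and $w_n$ do not decrease. The claim therefore holds for all $n$. ∎

**Proposition 9.** Let $g_i$ be observable and $d\in[0,m]$. For $\mathcal H^d$-almost every $\gamma$, almost surely on $E\cap\{g_i\to0\}$,

$$\sum(2g_i\delta_i-g_i^2)\le(m-\eta d+o(1))L_n .$$

*Proof.* The left side equals $\sum\delta_i^2-\sum(\delta_i-g_i)^2$. If $\eta=0$, Lemma 7 suffices.

Otherwise, let $\nu$ be as in Lemma 8, and apply that lemma to $\widehat y_i=\langle\boldsymbol z_i,\tilde\gamma_{i-1}\rangle+g_i$. For $\nu$-almost every $\gamma$, the left side is at most

$$(1-\eta)\log\det\boldsymbol G_n+\eta(m-d)w_n+o(L_n)\le(m-\eta d)w_n+o(L_n).$$

The set of $\gamma$ at which the proposition fails with positive probability is Borel, and it is null for every such $\nu$. Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a Borel set of positive $\mathcal H^d$ measure carries a nonzero measure of this kind. The set is therefore $\mathcal H^d$-null. ∎

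### A.2 Proof of Theorem 1

Use the nuisance regression. Let $\pi_n$ be the least squares coefficient of $u$ on $\boldsymbol z$ after $n$ rounds, and put

$$t_i=\frac{u_i-\langle\boldsymbol z_i,\pi_{i-1}\rangle}{\sqrt{(1+h_i)R_{i-1}}}.$$

After $\boldsymbol z$ is partialled out, $R_n$ is the residual sum of squares of $u$, and $\sqrt{R_n}Z_n$ is the residual cross-product of $u$ and $y$. In round $i$, a residual cross-product increases by the product of the two forecast residuals divided by $1+h_i$ (Brown et al., 1975). Hence

$$R_i=(1+t_i^2)R_{i-1},\qquad Z_i=\frac1{\sqrt{1+t_i^2}}\Big(Z_{i-1}+t_i\frac{\varepsilon_i+\delta_i}{\sqrt{1+h_i}}\Big).\tag{7}$$

Since $\det\boldsymbol S_i=R_i\det\boldsymbol G_i$, we have $1+\ell_i=(1+t_i^2)(1+h_i)$. Thus $t_i^2\le\ell_i$, and $t_iZ_{i-1}\to0$ by Lemma 7.

**Lemma 10.** Let $g,g',g''$ be bounded, and set $g_i=t_ig(Z_{i-1})/\sqrt{1+h_i}$. Then

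$$2\sum g_i\delta_i=\sum t_i^2\big(Z_{i-1}g(Z_{i-1})-g'(Z_{i-1})\big)+o(L_n).$$

*Proof.* Let $F$ be an antiderivative of $g$. Since $g'$ is bounded and Lipschitz, the second-order Taylor remainder of $F$ is $O(|Z_i-Z_{i-1}|^{5/2})$. Using (7), with $g$ and $g'$ evaluated at $Z_{i-1}$,

$$F(Z_i)-F(Z_{i-1})=g_i(\varepsilon_i+\delta_i)+\tfrac12t_i^2(g'\varepsilon_i^2-Z_{i-1}g)+o(t_i^2)(1+|\varepsilon_i|^{5/2}).$$

The left side sums to $O(1+|Z_n|)=o(L_n)$. Since $\sum t_i^2=O(L_n)$, the claim follows from (4). ∎

Let $\mathcal G$ be a countable family consisting of $\tanh$ and a subset of $C_c^\infty$ that is $C^1$-dense among functions supported in each interval $[-k,k]$. For $g\in\mathcal G$, the sequence $g_i$ is observable because $\theta$ is fixed, and it tends to zero.

Let $\widehat\mu_n$ be the probability measure with mass proportional to $t_i^2$ at $Z_{i-1}$, for $i\le n$. On a $\rho$-regular design, $\sum t_i^2\sim\log R_n$ and $L_n\le(\rho+o(1))\log R_n$. Proposition 9 and Lemma 10 then give, simultaneously for all $g\in\mathcal G$,

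$$\limsup_n\int(zg-g'-g^2)\,d\widehat\mu_n\le\rho(q-\eta d).\tag{8}$$

The choice $g=\tanh$ bounds the first absolute moments of $\widehat\mu_n$, which proves tightness. The other choices and (1) show that every limit point satisfies (2).

Apart from its end terms, $\mu_U$ puts mass $\log(1+t_i^2)/U$ at $Z_i$. Moreover, $\sum t_i^2|Z_i-Z_{i-1}|=o(L_n)$ by (4) and (7). So $\mu_U$ is also tight, and it has the same limit points as $\widehat\mu_{T(U)}$.

Finally, if $Z_{T(s)}\Rightarrow\mu$, then $\mathbb E\mu_U\Rightarrow\mu$. For compactly supported $g$ the integrand in (8) is bounded, so the reverse Fatou lemma passes the bound to $\mu$. ∎

### A.3 Proofs of Theorem 4 and Corollary 5

Use the full regression. A forecaster no longer knows $Z_n$, so we expand $\varphi(Z_n)$ along the later revisions of $\widehat\theta$.

By mollification, we may assume that $\varphi$ has four bounded derivatives and $|\varphi'|\le1$. Fix $n_0$, and let $\omega_n=\mathbb I(B_n)/n$ for $n\ge n_0$ and $\omega_n=0$ otherwise. The times at which $\log R_n$ lies in a given interval of length $2r$ have total weight at most $(2r+\log\kappa)/a+1/n_0$. Integrating against $\frac12e^{-r/2}dr$ gives, for every real $x$,

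$$\sum_n\omega_ne^{-|\log R_n-x|/2}\le A:=\frac{4+\log\kappa}a+\frac1{n_0}.\tag{9}$$

Let $F(x,s)=\mathbb E\varphi(x+\sqrt s\,\xi)$, so that $F_s=\frac12F_{xx}$ and $|F_x|\le1$. For $i\ge n$, put

$$F_{ni}=F\big(\sqrt{R_n}(\widehat\theta_n-\widehat\theta_i),\ R_n/R_i\big).$$

By the rank-one update formulas, in round $i$ the second argument decreases by $v_{ni}^2$ and the first changes by $v_{ni}(\varepsilon_i+\delta_i)/\sqrt{1+\ell_i}$. Here $v_{ni}$ is observable and

$$v_{ni}^2=R_n(R_{i-1}^{-1}-R_i^{-1})\le\ell_iR_n/R_{i-1}.$$

Taylor's theorem gives, uniformly in $n<i$ and with derivatives evaluated at round $i-1$,

$$F_{ni}-F_{n,i-1}=F_xv_{ni}\frac{\varepsilon_i+\delta_i}{\sqrt{1+\ell_i}}+\tfrac12F_{xx}v_{ni}^2(\varepsilon_i^2-1)+o(v_{ni}^2)(1+|\varepsilon_i|^{5/2}).\tag{10}$$

Define the observable sequence $g_i=\sum_{n<i}\omega_nF_xv_{ni}/\sqrt{1+\ell_i}$. By (9), $|g_i|\le A\sqrt{\ell_i}\to0$. For $n\le n'$ we have $\sum_{i>n'}|v_{ni}v_{n'i}|\le\sqrt{R_n/R_{n'}}$, so (9) also gives

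$$\sum_{i\le N}g_i^2\le A(1+\log N).$$

The weights $\sum_{n<i}\omega_nv_{ni}^2$ are at most $A\ell_i$, and their sum over $i\le N$ is at most $1+\log N$. At the endpoints,

$$F_{nn}=\mathbb E\varphi(\xi),\qquad |F_{nN}-\varphi(Z_n)|\le\sqrt{R_n/R_N}\,(|Z_N|+1).$$

The $\omega$-weighted sum of these last errors is at most $A(|Z_N|+1)=o(L_N)$.

It suffices to consider those $N$ for which $B_N$ occurs, since the sum in the theorem changes only then. For such $N$, we have $L_N\le(\rho a+o(1))\log N$. Multiply (10) by $\omega_n$, sum over $n<i\le N$, and apply (4):

$$\Sigma_N:=\sum_{n\le N}\omega_n\big(\varphi(Z_n)-\mathbb E\varphi(\xi)\big)=\sum_{i\le N}g_i\delta_i+o(\log N).$$

Proposition 9, applied to $\lambda g_i$ for each rational $\lambda$, now gives

$$2\lambda\Sigma_N\le\big(\lambda^2A+\rho a(p-\eta d)+o(1)\big)\log N.$$

Optimizing over $\lambda$ of either sign and letting $n_0\to\infty$ proves Theorem 4.

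For Corollary 5, take $d=p$, integer $\rho$, the bands $n^a/k\le R_n\le kn^a$, and a countable convergence-determining family of functions $\varphi$. Take expectations by bounded convergence. Then let $k\to\infty$, using tightness. ∎

### A.4 Proof of Theorem 6

Let $\delta_i$ be the forecast error of ordinary least squares in the full regression. By (3),

$$\varepsilon_i^*:=y_i^*-\langle\boldsymbol x_i,\beta\rangle=J^{-1}\psi(\varepsilon_i+\delta_i)-\delta_i .$$

Since $\mathbb E\psi=0$, $\mathbb E\psi'=J$ and $\psi''$ is bounded, the conditional mean of $\varepsilon_i^*$ is $r_i=O(\delta_i^2)$. Lemma 7 gives $r_i\to0$ and $\sum r_i^2=o(L_n)$. Since $\psi$ is Lipschitz, the centered error $\tilde\varepsilon_i^*$ has uniformly bounded conditional third absolute moments, and its conditional variance tends to $1/J$.

Choose units in which $J=1$, in place of $\sigma=1$. Then $\varepsilon_i^*$ satisfies (N), so Lemmas 7 and 10 and expansion (10) hold for least squares applied to $y^*$. Lemma 8 concerns arbitrary observable forecasts and is invariant under this change of units. Hence Proposition 9 holds with $\eta=1$, and Sections A.2 and A.3 apply unchanged. ∎

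### A.5 Proof of Theorem 2

Return to $\sigma=1$ and use the nuisance regression, with $\theta=0$. Let $c$ be half the derivative of $\log(d\mu/d\mathsf N(0,1))$. Then $c$ is bounded and continuous, and $\int c^2\,d\mu=\mathcal I(\mu)/4>0$. In particular $q-\eta d>0$.

**Step 1: the parameter set.** Split the binary digit positions into blocks $(k^{10},(k+1)^{10}]$, $k\ge0$. In each block, the first fraction $d/q$ of the digits, rounded up, are free, and the rest are zero. Let $K\subset[0,1]$ be the resulting set.

Let $\nu$ be the law on $K^q$ under which the free digits are independent fair bits. At least $ld/q$ of the first $l$ digits are free, so a ball of radius $r$ has $\nu$-mass at most $Cr^d$.

**Step 2: the policy.** The first $p$ covariates are the standard basis vectors. Afterwards each $\boldsymbol z_i$ is a multiple of a basis vector, so $\boldsymbol G_n$ stays diagonal.

In round $i$, let $j$ index a smallest diagonal entry of $\boldsymbol G_{i-1}$, and call that entry $G$. Let $\gamma^*$ be the $j$th coefficient in the regression of $y^*$ on $\boldsymbol z$ over the earlier rounds.

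Call $i$ a *rounding round* if the run of zero digits $(l_1,l_2]$ in some block $k\ge1$ satisfies

$$l_1+k\le\tfrac12\log_2G\le l_2-k.$$

In a rounding round, let $\gamma^\circ$ be a multiple of $2^{-l_1}$ nearest to $\gamma^*$. In any other round, let $\gamma^\circ=\gamma^*$.

By a fixed measurable rule, choose $(t_i,\tau_i)$ such that

$$t_i^2+\tau_i^2=\frac1{2i},\qquad \tau_i\sqrt G\,(\gamma^\circ-\tilde\gamma_{i-1,j})=t_i\,c(Z_{i-1}).$$

This is possible because the second equation is linear and homogeneous. Then play

$$\boldsymbol z_i=\tau_i\sqrt G\,\boldsymbol e_j,\qquad u_i=\langle\boldsymbol z_i,\pi_{i-1}\rangle+t_i\sqrt{(1+\tau_i^2)R_{i-1}}.$$

We have $h_i=\tau_i^2$, and $t_i$ agrees with its definition in Section A.2. With $\Delta_i=\tau_i\sqrt G(\gamma_j-\gamma^\circ)$, the policy ensures that

$$\delta_i=\Delta_i+t_i\,c(Z_{i-1}).\tag{11}$$

The diagonal entries of $\boldsymbol G_n$ stay within a factor of two of each other, so $\log\det\boldsymbol G_n=qw_n+O(1)$. The update formulas give

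$$\log R_n+qw_n=\tfrac12\log n+O(1),\qquad\|\pi_i-\pi_{i-1}\|\le i^{-1}\sqrt{R_{i-1}/G}.\tag{12}$$

It follows, with deterministic constants, that $R_n=O(\sqrt n)$, $\|\pi_n\|=O(n^{1/4})$ and $\|\boldsymbol z_n\|=O(n^{-1/4})$. The covariates are therefore bounded. Also $\ell_n=O(1/n)$ and $L_n\asymp\log n$, so $E$ always holds.

**Step 3: the forecast error.** We claim that for every $\gamma\in K^q$, almost surely,

$$\sum\Delta_i^2=\eta d\,w_n+o(L_n),\qquad\Delta_i\to0,\qquad Q_n=o(L_n).\tag{13}$$

If $w_n$ stays bounded, then $\sum\|\boldsymbol z_i\|^2<\infty$ and the nuisance estimates stay bounded, so (13) is immediate. Assume therefore that $w_n\to\infty$.

Fix $j$ and put $Y_n=(\boldsymbol G_n)_{jj}^{-1/2}\sum z_{ij}\tilde\varepsilon_i^*$. By Section A.4, $r_i=O(i^{-1}\log i)$, so $\sum|\tau_ir_i|<\infty$. By Kronecker's lemma, the standardized error $\sqrt G(\gamma^*-\gamma_j)$ in round $i$ equals $Y_{i-1}+o(1)$.

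By the Burkholder–Rosenthal inequality, the maximum of $|\sum z_{ij}\tilde\varepsilon_i^*|$ over times with $(\boldsymbol G_n)_{jj}\le e^l$ has third moment $O(e^{3l/2})$. It therefore exceeds $e^{l/2}l^{2/5}$ with probability $O(l^{-6/5})$. Borel–Cantelli gives $Y_n=O(w_n^{2/5})$. The same argument with $\varepsilon_i$ gives $Q_n=O(w_n^{4/5})$.

Consider a rounding round in block $k$. The coordinate $\gamma_j$ lies within $2^{-l_2}$ of a multiple of $2^{-l_1}$, and $|\gamma^*-\gamma_j|=O(k^4)\,2^{-l_1-k}$. For large $k$, rounding returns that multiple, so $|\Delta_i|\le2^{-k}|\tau_i|$. The sum of $\tau_i^2$ over block $k$ is $O(k^9)$. Hence

$$\sum_{\text{rounding rounds}}\Delta_i^2<\infty.\tag{14}$$

In the other rounds that use coordinate $j$, we have $\Delta_i=-\tau_i(Y_{i-1}+o(1))\to0$. These rounds form $O(w_n^{1/10})$ stretches, over which $\sum\tau_i^2=(d/q+o(1))w_n$.

Sum the one-dimensional form of (5), applied to $Y_i^2$, over these stretches. The left side telescopes to $O(w_n^{1/10+4/5})=o(w_n)$. The conditional variance of $\tilde\varepsilon_i^*$ tends to $\eta$, so Chow's theorem gives

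$$\sum_{\text{these rounds}}\tau_i^2Y_{i-1}^2=(\eta d/q+o(1))\,w_n.$$

Summing over $j$ proves (13).

**Step 4: the long-run law.** By (13), the forecast based on $\gamma^\circ$ attains the lower bound of Lemma 8. We use this to show that its errors are asymptotically orthogonal to observable sequences.

Let $g_i$ be observable, with $g_i\to0$ and $\sum g_i^2=O(L_n)$. For $\nu$-almost every $\gamma$ and every rational $\lambda$, Lemma 8 gives

$$\sum(\Delta_i-\lambda g_i)^2\ge\eta d\,w_n-o(L_n)=\sum\Delta_i^2-o(L_n).$$

Expanding the square and letting $\lambda\to0$ from both sides yields

$$\sum g_i\Delta_i=o(L_n).\tag{15}$$

We need (15) for countably many sequences. Let $\Gamma\subset K^q$ be a set of full $\nu$-measure on which it holds almost surely for all of them. The bound on $\nu$ in Step 1 implies $\mathcal H^d(\Gamma)>0$.

First take $g_i=t_ic(Z_{i-1})$. Square (11) and use Lemma 7, (13) and (15) to get

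$$\sum t_i^2c(Z_{i-1})^2=(q-\eta d)w_n+o(L_n).\tag{16}$$

Since $c$ is bounded, (12) and (16) force $\log R_n\asymp\log n$.

Next take $g_i$ as in Lemma 10, for each $g\in\mathcal G$. By (11) and (15),

$$\int(zg-g'-2cg)\,d\widehat\mu_n\to0 .$$

The choice $g=\tanh$ gives tightness. Every limit point $\mu'$ satisfies $D\mu'=(2c-z)\mu'$ in the sense of distributions, and the only probability measure that solves this equation is $\mu$. So $\widehat\mu_n\Rightarrow\mu$, and hence $\mu_U\Rightarrow\mu$.

Returning to (16), we obtain

$$\frac{w_n}{\log R_n}\to\rho':=\frac{\mathcal I(\mu)}{4(q-\eta d)}\le\rho .$$

By (12), $\|\pi_n\|^2\le R_n^{(1-\rho')_++o(1)}$. Therefore

$$\operatorname{Tr}\boldsymbol S_n=R_n+\pi_n^{\mathsf T}\boldsymbol G_n\pi_n+\operatorname{Tr}\boldsymbol G_n\le R_n^{\max(1,\rho')+o(1)},$$

and the design is $\rho$-regular.

**Step 5: the additional claims.** If $d=q$, there are no rounding rounds. Shifting $\gamma$ then shifts $\gamma^*$ and $\tilde\gamma$ equally, so the covariates and $Z_n$ are the same functions of the noise for every $\gamma$. This proves claim 1.

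For claim 2, Gaussian noise gives $y^*=y$, and $c\equiv b/2\ne0$. Hence $t_i=0$ outside rounding rounds. By (7) and (11),

$$\sqrt{R_n}\,Z_n=O(1)+\sum\frac{\sqrt{R_{i-1}}\,t_i}{\sqrt{1+h_i}}\Big(\varepsilon_i+\frac b2t_i+\Delta_i\Big).$$

Recall that $R_{i-1}t_i^2=R_i-R_{i-1}$. The three terms in the sum behave as follows.

- The first is a martingale with predictable variance $(1+o(1))R_n$ and negligible increments.
- The second contributes $(b+o(1))\sqrt{R_n}$.
- The third contributes $o(\sqrt{R_n})$, by (14) and Cauchy–Schwarz.

Since $R_{T(s)}/e^s\to1$, the martingale central limit theorem gives $Z_{T(s)}\Rightarrow\mathsf N(b,1)$.

By (12), $R_n=n^{a'+o(1)}$ with $a'=1/(2+2q\rho')$. Fix $a\in(0,a')$. Insert an idle round, with $\boldsymbol x=0$, at every time $n$ at which the current precision is at least $n^a$. This changes neither regularity nor the law of $(Z_{T(s)})_s$.

Only $o(n)$ of the first $n$ rounds are now active. So for each $\epsilon>0$, the interval $[(1-\epsilon)n,n]$ eventually contains an idle round. The relative overshoot in active rounds tends to zero. Hence $R_n/n^a\to1$, and the same central limit theorem gives $Z_n\Rightarrow\mathsf N(b,1)$. ∎
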